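# Anytime Minibatch with Delayed Gradients on Arbitrary Convex Sets, Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anytime minibatch schemes, workers compute gradients for a fixed time, so the master receives minibatches that are both stale and of random size. Al-Lawati and Draper showed that for smooth convex losses, a staleness of $\tau$ epochs adds a term of order $\tau^2\bar b^2\log T$ to an $O(\sqrt m)$ regret. Here $\bar b$ is the mean minibatch, $T$ the number of epochs and $m=T\bar b$. We remove the smoothness assumption and reduce this term to $\tilde O(\tau\bar b\,d^{1/4})$ in dimension $d$, for minibatches of moderate variance. The $O(\sqrt m)$ term stays free of dimension and of logarithms. The result holds on every convex body, although the losses are queried only at feasible points and every query is charged. Earlier smoothing methods with this exponent need losses defined beyond the feasible set, or a well-rounded set. A lower bound shows that the delay term is optimal in the worst case, up to logarithms. On sets of small Gaussian width we obtain a second bound with no explicit power of $d$. On the simplex it gives regret $O(\sqrt m)+\tilde O((\tau\bar b)^{3/4}m^{1/4})$.

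## I. Introduction

A distributed learning system that never lets its workers idle must work with outdated parameters. If it also fixes the compute time per epoch, to avoid waiting for stragglers, its minibatch sizes are random. Al-Lawati and Draper [1] studied this combination under the name Anytime Minibatch with Delayed Gradients (AMB-DG).

Their main theorem concerns convex $L$-smooth losses with a $J$-Lipschitz mean. It bounds the expected regret by a term of order $\sqrt m$ plus delay terms, among them
$$2LJ^2(\tau+1)^2\bar b^2(1+\log T).$$
The noise part of the $\sqrt m$ term is multiplied by $\bar b/\hat b$, where $\hat b$ is the smallest possible minibatch.

This bound is void for nonsmooth losses, such as the hinge loss, and it is weak when $L$ is large. The usual guarantee in that case is of order $\sqrt{(\tau+1)\bar b\,m}$, so delay multiplies the leading term. One can smooth a loss by perturbing the query point at random. In online learning, however, the query is the learner's decision and must be feasible. In [1] the loss is not even defined elsewhere. A general convex set may leave very little room for a perturbation.

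We present *Anytime Minibatch with Feasible Smoothing* (AMB-FS), which overcomes this obstacle on every convex body. The scheme first finds a moderately good point and splits the space into directions that are wide and narrow near that point. In the wide directions it perturbs the primal variable. In the narrow directions it perturbs the dual variable, which cannot violate feasibility. Two theorems on log-concave measures show that the same split makes both perturbations affordable.

Sec. II reviews earlier work. Sec. III gives the model and the scheme. Sec. IV states the regret bound and Sec. V the lower bound. Sec. VI concludes, and the appendices contain the proofs.

## II. Related Work

One line of work seeks dimension-free guarantees. For Lipschitz losses, delay multiplies the regret by $\sqrt\tau$ [2]. For smooth stochastic losses, Agarwal and Duchi [3] made the penalty additive, and [1] builds on their analysis. The dependence on $\tau$ was reduced from quadratic to linear in [4], [5].

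Running an accelerated method [6] on large batches, while discarding stale gradients, gives an optimization error of order $L\tau^2/T^2+\sigma/\sqrt m$ [7]. This approach extends to unequal worker speeds [8] and to arbitrary delays [9]. For a fixed delay these rates are optimal when the dimension may grow with the horizon [7]. None of them makes delay negligible for nonsmooth losses.

A second line of work lets the bounds depend on dimension. Duchi, Bartlett and Wainwright [10] reach error $\varepsilon$ with $O(\varepsilon^{-2})$ subgradients in $O(d^{1/4}/\varepsilon)$ parallel rounds. This is the closest earlier result. It assumes that the losses are defined on an enlargement of the feasible set [10, Assumption A]. The faster methods of [11], [12] also use unrestricted Gaussian perturbations.

One can restore feasibility by shrinking the set toward an interior point [13]. This is harmless on a ball. On the simplex, the standard analysis then gives $\tilde O(\sqrt d/\varepsilon)$ rounds. In the sequential oracle model, small domains such as the $\ell_1$ ball are known to permit faster nonsmooth rates [14].

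AMB-FS borrows several tools:

- a Gaussian-weighted version of the entropic barrier [15];
- Gaussian smoothing of a dual potential [16];
- acceleration by optimism and iterate averaging [17], with the negative Bregman terms retained as in [18];
- the Gaussian comparison theorem of Bizeul and Klartag [19] and the mean-width theorem of E. Milman [20].

To our knowledge, the wide–narrow split and the resulting substitute for smoothness (Lemma A.5) are new.

## III. AMB-FS Scheme

### A. System Model

The timing is that of [1]. There are a master and $n$ workers. In epoch $t$, worker $i$ processes $b_i(t)$ samples $x_i(t,j)$, drawn independently from a distribution $P$. The minibatch sizes are i.i.d. across epochs and independent of the data and of the scheme's randomness. We write
$$b(t)=\sum_i b_i(t),\qquad \bar b=\mathbb E\,b(t)>0,\qquad m=T\bar b .$$

For each sample, the worker plays a point $w_i(t,j)$ in the feasible set $\mathcal W$. It incurs the loss $f(w_i(t,j),x_i(t,j))$ and computes a subgradient at that same point. Points played in epoch $t$ may depend on fresh randomness and on information from epochs up to $t-\tau-1$.

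The objective is $F(w)=\mathbb E_Pf(w,x)$. Let $w^*$ minimize $F$ over $\mathcal W$, and put $\operatorname{gap}(w)=F(w)-F(w^*)$.

### B. Algorithmic Description

The scheme uses the Lipschitz constant $J$, noise level $\sigma$, smoothness $L\in(0,\infty]$, diameter $D$ and normalized Gaussian width $\omega$, all defined in Sec. IV-A. We translate and rescale so that $0\in\mathcal W$ and $J=D=1$. This replaces $\sigma$ by $\sigma/J$ and $L$ by $LD/J$. Euclidean projection onto $\mathcal W$ is denoted by $\Pi$.

*Gradient computation.* Epochs are grouped into rounds. For each round, the master broadcasts a distribution on $\mathcal W$. The workers play an independent draw from it for every sample, and report their gradient sums and sample counts.

Let $t_1$ be the first epoch by which the round has produced at least $B$ samples. The master averages the round's gradients through epoch $t_1$ to obtain $\hat g$. The next round begins in epoch $t_1+\tau+1$. Samples in the intervening epochs are played from the old distribution and are charged, but their gradients are not used.

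*Stages.* Rounds are grouped into stages indexed by $A=1,2,4,\dots$. Stage $A$ aims at error $O(1/A)$. Its input $u$ is the output of the previous stage, and initially $u=0$. Let $\ell=C_0\ln(2dA)$, where $C_0$ is a large universal constant, and define
$$Q_1=A,\quad Q_2=\lceil d^{1/4}\ell^5\rceil,\quad Q_3=\lceil \ell^2(A\omega^2)^{1/3}\rceil,\quad Q_4=\big\lceil\sqrt{2L/A}\,\big\rceil .$$
Set
$$Q=\min_iQ_i,\qquad K=AQ,\qquad a=1/Q.$$
The minimizing index is the *type* of the stage, with ties resolved in the order $4,1,2,3$. For types 1–3 take $B=\lceil(1+\sigma^2)A/Q\rceil$. For type 4 take $B=\max\{1,\lceil\sigma^2A/Q\rceil\}$.

*Scouting phase (types 1–3).* Let $\beta=d\ell$ and
$$\Psi_0(\theta)=\frac1\beta\ln\left(\frac1{\operatorname{vol}\mathcal W}\int_{\mathcal W}e^{\beta(\langle\theta,w\rangle-\|w\|^2/2)}\,dw\right).$$
Let $\mu_\theta$ be the probability measure on $\mathcal W$ with density proportional to the integrand. Its mean is $\nabla\Psi_0(\theta)$.

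Start at $\vartheta_1=0$ and run $K$ rounds. In round $k$, each sample is played at $\nabla\Psi_0(\vartheta_k)$ with probability $\rho=\sqrt K/A\le1$, and at $u$ otherwise. Before averaging, gradients of the first kind are multiplied by $1/\rho$ and the others by $0$. Update
$$\vartheta_{k+1}=\vartheta_k-\hat g_k/\sqrt K .$$
Finally, choose $\theta_0$ uniformly from $\vartheta_1,\dots,\vartheta_K$ and put $c=\nabla\Psi_0(\theta_0)$. A stage of type 1 ends here and outputs $c$.

*Splitting the space (types 2 and 3).* For type 2, let $S$ be spanned by the eigenvectors of $\Sigma=\operatorname{Cov}(\mu_{\theta_0})$ with eigenvalue at least $r^2$, and set
$$r=\frac{\ell^2}{\sqrt{Kd}},\qquad h=\frac{\sqrt{K/d}}{\ell^6}.$$
For type 3, set $S=\{0\}$ and $h=1/\omega$.

In both cases, put $N=S^\perp$ and $s=a\ell^2$. We call $S$ wide and $N$ narrow, and use subscripts for orthogonal projections. Let $\xi$ be a standard Gaussian in $\mathbb R^d$, and let $\zeta$ be an independent standard Gaussian in $N$. Define
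$$\Psi(\theta)=\mathbb E\,\Psi_0(\theta+h\zeta),\qquad Z(\theta,\xi)=\mathbb E_\zeta\nabla\Psi_0\big(\theta+s\xi_N+\sqrt{h^2-s^2}\,\zeta\big).$$
Lemma A.3 shows that $s\le h$. Note that $Z(\theta,\xi)\in\mathcal W$ and $\mathbb E_\xi Z(\theta,\xi)=\nabla\Psi(\theta)$.

*Parameter update (types 2 and 3).* Run $3K$ further rounds, numbered from 1, with $\hat g_0=0$. In round $k$, put
$$\phi_k=\theta_{k-1}-a\hat g_{k-1},\qquad z_k=\nabla\Psi(\phi_k),\qquad A_k=A+\sqrt K+ak,$$
$$y_k(\xi)=\frac1{A_k}\Big(Au+\sqrt K\,c+\frac{\xi_S}{\sqrt d}+a\sum_{j=1}^{k-1}z_j+aZ(\phi_k,\xi)\Big).\tag{1}$$
Each sample is played at $\Pi y_k(\xi)$ with a fresh $\xi$. Then set $\theta_k=\theta_{k-1}-a\hat g_k$. The stage outputs a fresh draw of $\Pi y_{3K}(\xi)$.

*Smooth stages (type 4).* These use a standard accelerated method, as in [6]. Put $z_0=u$, $Y_0=Au$ and $A_k=A+ak$. In round $k=1,\dots,3K$, play $y_k=(Y_{k-1}+az_{k-1})/A_k$ and update
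$$z_k=\Pi(z_{k-1}-a\hat g_k),\qquad Y_k=Y_{k-1}+az_k .$$
The stage outputs $Y_{3K}/A_{3K}$.

No parameter of the scheme depends on $T$, $\tau$ or the law of the minibatch sizes.

## IV. Convergence Results

We measure regret at the points actually played:
$$R(T)=\sum_{t=1}^T\sum_{i=1}^n\sum_{j=1}^{b_i(t)}\big[f(w_i(t,j),x_i(t,j))-f(w^*,x_i(t,j))\big].$$
If a single predictor must be announced in each epoch, as in [1], the master can announce the mean of that epoch's distribution. By convexity, its expected regret is no larger.

### A. Preliminaries

The set $\mathcal W\subset\mathbb R^d$, $d\ge2$, is compact and convex, with diameter $D$. We assume it has nonempty interior, passing to its affine hull if necessary. Its normalized Gaussian width is
$$\omega=\max\Big\{1,\ D^{-1}\,\mathbb E\max_{w\in\mathcal W}\langle\xi,w\rangle\Big\}.$$

The function $F$ is convex. For every $w\in\mathcal W$, the mean $g(w)=\mathbb E_P\nabla f(w,x)$ is a subgradient of $F$, and
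$$\|g(w)\|\le J,\qquad \mathbb E_P\|\nabla f(w,x)-g(w)\|^2\le\sigma^2 .$$
The map $g$ is $L$-Lipschitz on $\mathcal W$, where **$L=\infty$ is allowed**. Nothing is assumed outside $\mathcal W$. The hypotheses of [1] on the losses and the domain imply these conditions. In particular, the Bregman bound $C^2$ assumed there gives $D\le2\sqrt2\,C$.

From now on, $C$ denotes a universal constant that may change between occurrences. We write
$$M=(\tau+1)\bar b+\frac{\operatorname{Var}b(1)}{\bar b},\qquad U=\frac T{\tau+1},\qquad \lambda=\ln(2dT).$$
Since $b(1)$ is an integer, $M\ge\mathbb E[b(1)^2]/\bar b\ge1$.

### B. Regret and Convergence Analysis

**Theorem IV.1.** *For every $T\ge\tau+1$, AMB-FS satisfies*
$$\mathbb E R(T)\le C\Big(\sigma D\sqrt m+\min\{JD\sqrt m,\,LD^2\}+MJD\,\Lambda\Big),\tag{2}$$
*where*
$$\Lambda=\min\Big\{U^{1/2},\ \ d^{1/4}\lambda^6,\ \ \omega^{1/2}U^{1/4}\lambda^{3/2},\ \ (LD/J)^{1/3}+\lambda\Big\}.$$

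Let $\hat w(T)$ be the average of $T$ points, one drawn from the distribution in use in each epoch.

**Corollary IV.2.** *The expected optimality gap of $\hat w(T)$ is at most the right side of (2) divided by $m$.*

*Moreover, let $0<\varepsilon\le JD$. On any convex body, expected gap $\varepsilon$ is attained with $O((J+\sigma)^2D^2/\varepsilon^2)$ stochastic subgradients, all at feasible points, in*
$$\tilde O\Big(\min\big\{d^{1/4}JD/\varepsilon,\ \ \omega^{2/3}(JD/\varepsilon)^{4/3}\big\}\Big)$$
*parallel rounds.*

Appendix A proves both statements.

### C. Discussion

Compared with the main theorem of [1], the bound (2) needs no smoothness. Its delay term is linear in $(\tau+1)\bar b$ rather than quadratic. It also needs no minimum minibatch, since stragglers enter only through the additive term $\operatorname{Var}b(1)/\bar b$.

If instead one assumes only $b(t)\ge\hat b\ge1$, as in [1], then (2) holds with $M=(\tau+1)\bar b$ and with its first two terms multiplied by $\bar b/\hat b$.

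The first and last entries of $\Lambda$ are, up to logarithms, what one obtains by summing the known dimension-free rates [7], [9]. The two middle entries are the contribution of this paper. To interpret them, take $L=\infty$ and $M\asymp(\tau+1)\bar b$, treat $J,D,\sigma$ as constants, and ignore logarithms.

- On every convex body, the regret is $O(\sqrt m)$ as long as $M\lesssim\sqrt m/d^{1/4}$. No inradius or other shape parameter appears.
- The regret is also $O(\sqrt m)$ as long as $M\lesssim(m/\omega^2)^{1/3}$. For the simplex and the $\ell_1$ ball, $\omega=O(\sqrt{\log d})$. On these sets the threshold is $m^{1/3}$, with no polynomial dependence on dimension.

The corresponding threshold in [1] is $m^{1/4}$, and it requires smooth losses.

The theorem counts samples and epochs, not arithmetic. AMB-FS evaluates integrals against known log-concave measures, and its workers randomize their points. It is therefore computationally heavier than AMB-DG.

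## V. A Matching Lower Bound

**Theorem V.1.** *Let $\mathcal W$ be a Euclidean ball of diameter $D$, let $T\ge\tau+1$, and suppose $M<\infty$. For every randomized scheme in the model of Sec. III-A, there is an instance satisfying Sec. IV-A, with every $f(\cdot,x)$ convex and $L$-smooth, such that*
$$\mathbb ER(T)\ge\frac1C\Big[D\min\{Jm,\sigma\sqrt m\}+(\tau+1)\bar b\,JD\,(1+\Lambda')\Big],$$
*where*
$$\Lambda'=\min\Big\{U^{1/2},\ \big(d/\ln(2dM)\big)^{1/4},\ (LD/J)^{1/3}\Big\}.$$

Suppose that $J\le\sigma\le J\sqrt m$ and $\operatorname{Var}b(1)=O((\tau+1)\bar b^2)$. The two theorems then determine the minimax regret, in the worst case over convex bodies, as
$$\Theta(\sigma D\sqrt m)+\tilde\Theta\Big((\tau+1)\bar b\,JD\,\min\big\{U^{1/2},\ d^{1/4},\ 1+(LD/J)^{1/3}\big\}\Big).$$
Thus, up to logarithms, no convex body is harder than the ball, even though all queries must be feasible.

The proof is in Appendix B. It adapts Nemirovski's chain [21] and the wall construction of Bubeck et al. [11], and it smooths the result as in [7].

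## VI. Conclusion

We have shown that delay costs only an additive regret term for nonsmooth stochastic convex losses on any convex body. In the worst case, this term is $d^{1/4}$ per delayed sample, up to logarithms.

Several questions remain open. We do not know whether the Gaussian-width entry of (2) is tight. We have not determined the exact leading term when $\sigma\ll J$ and $L$ is large. We have not optimized the logarithmic factors or analyzed an implementation with approximate integrals.

## Appendix A. AMB-FS Convergence Proofs

### A. Proof of Theorem IV.1

We keep the normalization $J=D=1$. Until the last step of the proof, we condition on all minibatch sizes. Each $\hat g_k$ is then an average of a fixed number, at least $B$, of terms that are i.i.d. given the past.

The first lemma collects known results. A *gauge* is a finite, nonnegative, convex and positively homogeneous function.

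**Lemma A.1.** *Let $X$ be an isotropic log-concave vector in $\mathbb R^d$, and put $|v|_q=(\mathbb E|\langle X,v\rangle|^q)^{1/q}$.*

1. *For every gauge $\gamma$, $\mathbb E\gamma(\xi)\le C\ln(2d)\,\mathbb E\gamma(X)$* [19, Theorem 1.5 and Corollary 1.6].
2. *$\mathbb E|\xi|_d\le Cd\ln^2(2d)$* [20, Theorem 1.2 and (1.3), with $p=d$].
3. *For $q\ge d$, $|v|_q\le C(q/d)|v|_d$* (Berwald and Borell; see [20, (1.1)]).

We also use two elementary facts about a gauge $\gamma$ and a centered Gaussian vector $Y$. First, $\mathbb E\gamma(Y)$ is monotone in the covariance of $Y$, by Jensen's inequality. Second, for $C_0$ large enough,
$$\Pr\big(\gamma(Y)>\sqrt\ell\;\mathbb E\gamma(Y)\big)\le A^{-2}.\tag{3}$$
To prove (3), view $\gamma(Y)$ as a gauge of a standard Gaussian. It dominates the positive part of each of its supporting linear functions, so its Lipschitz constant is at most $\sqrt{2\pi}\,\mathbb E\gamma(Y)$. Gaussian concentration at deviation $2\sqrt{\ln A}$ then gives (3).

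Let $w^\circ$ be the centroid of $\mathcal W^\circ=(1-1/A)w^*+\mathcal W/A$. Then $0\le\operatorname{gap}(w^\circ)\le1/A$. Define
$$\Gamma_0(\theta)=\Psi_0(\theta)-\langle\theta,w^\circ\rangle+1.$$

**Lemma A.2.** *The function $\Gamma_0$ is nonnegative. The scouting phase gives*
$$\mathbb E\Gamma_0(\theta_0)\le3,\qquad \sum_{k=1}^K\mathbb E\operatorname{gap}(\nabla\Psi_0(\vartheta_k))\le3\sqrt K .$$
*In particular, $\mathbb E\operatorname{gap}(c)\le3/\sqrt K$.*

*Proof.* Restrict the integral defining $\Psi_0$ to $\mathcal W^\circ$, which has relative volume $A^{-d}$. Jensen's inequality gives
$$\Psi_0(\theta)\ge\langle\theta,w^\circ\rangle-\tfrac12-\frac{\ln A}{\ell}.$$
Hence $\Gamma_0\ge0$. Also $\Gamma_0(0)\le1$.

The Brascamp–Lieb inequality gives $\nabla^2\Psi_0(\theta)=\beta\operatorname{Cov}(\mu_\theta)\preceq I$. The estimate $\hat g_k$ is conditionally unbiased. Since $Q/A=\rho^2$, it satisfies
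$$\mathbb E\|\hat g_k\|^2\le1+\frac{1+\sigma^2}{\rho B}\le1+\rho\le2 .$$
Therefore
$$\mathbb E\Gamma_0(\vartheta_{k+1})\le\mathbb E\Gamma_0(\vartheta_k)-\frac{\mathbb E\operatorname{gap}(\nabla\Psi_0(\vartheta_k))}{\sqrt K}+\frac1{A\sqrt K}+\frac1K .$$
Summing over $k$ and using $\sqrt K\le A$ proves both bounds. ∎

Lemmas A.3–A.5 concern stages of types 2 and 3. Put $\kappa=as^3/h^2$.

**Lemma A.3.** *We have $s\le h$ and $K\kappa\le1$. If $S\ne\{0\}$, then $as\sqrt d\le1$. For every value of $\theta_0$,*
$$\Pr_\xi\big(c+\xi_S/\sqrt{Kd}\notin\mathcal W\big)\le1/A,\qquad \Psi(\theta_0)\le\Psi_0(\theta_0)+2.\tag{4}$$

*Proof.* Consider type 3 first. Here $Q^3\ge\ell^6A\omega^2\ge\ell^6Q\omega^2$. This gives $s\le h$ and $K\kappa=A\ell^6\omega^2/Q^3\le1$. The first part of (4) is trivial because $S=\{0\}$. The second follows from
$$\Psi_0(\theta_0+v)-\Psi_0(\theta_0)\le\max_{w\in\mathcal W}\langle v,w\rangle$$
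and $h\omega=1$.

Now consider type 2. Here $K\ge Q^2\ge\sqrt d\,\ell^{10}$. Hence $h\ge\ell^4/Q\ge s$, $K\kappa=d\ell^{18}/Q^4\le1$ and $as\sqrt d\le1$.

Let $X\sim\mu_{\theta_0}$, and let $\gamma$ be the Minkowski gauge of $\mathcal W-c$. Then $\gamma(X-c)\le1$. The covariance of $r\xi_S$ is at most $\Sigma$, so Lemma A.1(1) gives
$$\mathbb E\gamma(r\xi_S)\le\mathbb E\gamma(\Sigma^{1/2}\xi)\le C\ln(2d)\le\ell .$$
Since $\xi_S/\sqrt{Kd}=\ell^{-2}r\xi_S$, the first part of (4) follows from (3).

For the second part, write $|v|_q=(\mathbb E|\langle X-c,v\rangle|^q)^{1/q}$ and take $v=\beta h\zeta=\ell^{-3}\zeta/r$. As $\zeta$ is centered,
$$\Psi(\theta_0)-\Psi_0(\theta_0)=\mathbb E_\zeta\Big[\beta^{-1}\ln\mathbb E_Xe^{\langle X-c,v\rangle}\Big].\tag{5}$$
The covariance of $\zeta/r$ is at most $\Sigma^{-1}$. Lemma A.1(2) therefore gives $\mathbb E|\zeta/r|_d\le d\ell^2$. By (3), we have $|v|_d\le d/\sqrt\ell$ outside an event of probability at most $A^{-2}$.

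When this bound holds, Lemma A.1(3) gives $|v|_q\le q/(2e)$ for all $q\ge d$. Hence
$$\mathbb E_Xe^{\langle X-c,v\rangle}\le\sum_{q\le d}\frac{d^q}{q!}+\sum_{q>d}2^{-q}\le e^d+1,$$
and the bracket in (5) is at most $2/\ell\le1$. The bracket is always at most $h\|\zeta\|$. By Cauchy–Schwarz, the exceptional event contributes at most $h\sqrt d/A\le1$. ∎

Let $H=\nabla^2\Psi$, so that $0\preceq H\preceq I$. Let $\tilde Z(\theta)=Z(\theta,\cdot)-\nabla\Psi(\theta)$, viewed as a function of $\xi$. Define
$$D_\Psi(\theta,\phi)=\Psi(\theta)-\Psi(\phi)-\langle\nabla\Psi(\phi),\theta-\phi\rangle,$$
$$\delta(\theta,\phi)=\big(\mathbb E\|\nabla\Psi_0(\theta+h\zeta)-\nabla\Psi_0(\phi+h\zeta)\|^2\big)^{1/2}.$$
The function $\delta$ is symmetric and satisfies the triangle inequality.

**Lemma A.4.** *For $\theta,\phi\in\mathbb R^d$ and $p\in N$:*

(a) $\delta(\theta,\phi)^2\le2D_\Psi(\theta,\phi)\le\|\theta-\phi\|^2$.

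(b) $\|\tilde Z(\theta)-\tilde Z(\phi)\|_{L^2}\le(s/h)\,\delta(\theta,\phi)$.

(c) $\|(H(\theta)-H(\phi))p\|\le\|p\|\,\delta(\theta,\phi)/h$.

(d) $D_\Psi(\phi+p,\phi)\le\langle p,H(\phi)p\rangle+\|p\|^4/(2h^2)$.

*Proof.* The two inequalities in (a) are standard for the convex 1-smooth function $\Psi_0$. Average them over $\zeta$.

For (b), let $\chi(\zeta)=\nabla\Psi_0(\theta+h\zeta)-\nabla\Psi_0(\phi+h\zeta)$. Then $Z(\theta,\cdot)-Z(\phi,\cdot)$ is the Ornstein–Uhlenbeck average of $\chi$ with correlation $s/h$. This operation multiplies the Hermite component of degree $j$ by $(s/h)^j$. Centering removes degree zero, and (b) follows.

For (c), Gaussian integration by parts gives
$$(H(\theta)-H(\phi))p=h^{-1}\mathbb E[\chi(\zeta)\langle\zeta,p\rangle].$$
Apply Cauchy–Schwarz.

For (d), put $\mathcal D=D_\Psi(\phi+p,\phi)$. By (a) and convexity, $\delta(\phi+tp,\phi)\le\sqrt{2\mathcal D}$ for $t\in[0,1]$. Taylor's formula and (c) give
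$$\mathcal D\le\tfrac12\langle p,H(\phi)p\rangle+\frac{\|p\|^2}{2h}\sqrt{2\mathcal D}\le\tfrac12\langle p,H(\phi)p\rangle+\frac{\mathcal D}2+\frac{\|p\|^4}{4h^2}.$$
Rearranging proves (d). ∎

For the analysis only, extend $F$ to $\mathbb R^d$ by
$$F(y)=\sup_{w\in\mathcal W}\{F(w)+\langle g(w),y-w\rangle\}.$$
The extension is convex and 1-Lipschitz, and $g(w)$ remains a subgradient at each $w\in\mathcal W$. Outside $\mathcal W$, let $g$ be a measurable choice of subgradient.

Let $y_0(\xi)=(Au+\sqrt Kc+\xi_S/\sqrt d)/A_0$. With the iterates held fixed, define
$$\bar g_k=\mathbb E_\xi\, g(y_k),$$
$$V_k=A_{k-1}\,\mathbb E_\xi\big[F(y_{k-1})-F(y_k)-\langle g(y_k),y_{k-1}-y_k\rangle\big]\ge0,$$
where $y_{k-1}$ and $y_k$ are evaluated at the same $\xi$. The next lemma takes the place of smoothness of $F$.

**Lemma A.5.** *For $k\ge2$, the vector $\Delta=\bar g_k-\bar g_{k-1}$ satisfies*
$$4a^2\langle\Delta_N,H(\phi_{k-1})\Delta_N\rangle+6a^2\|\Delta_S\|^2\le V_k+9\kappa+16a^2/A .$$

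*Proof.* Write $\phi=\phi_{k-1}$ and $H=H(\phi)$, and note that $\|\Delta\|\le2$. Fix $\eta\in\mathbb R^d$ with $\|\eta\|\le1$, and put $p=s\eta_N$. By (1),
$$v(\xi):=A_{k-1}\big(y_{k-1}(\xi+\eta)-y_{k-1}(\xi)\big)=\frac{\eta_S}{\sqrt d}+a\big(Z(\phi+p,\xi)-Z(\phi,\xi)\big).$$
Let $\bar v=\eta_S/\sqrt d+aHp$. Then
$$v-\bar v=a\big(\tilde Z(\phi+p)-\tilde Z(\phi)\big)+a\int_0^1\big(H(\phi+tp)-H\big)p\,dt .$$
By Lemma A.4(a)–(c), each summand has $L^2$ norm at most $(as/h)\sqrt{2D_\Psi(\phi+p,\phi)}$. Part (d) then gives
$$\|v-\bar v\|_{L^2}\le\frac{3as^2}h\langle\eta_N,H\eta_N\rangle^{1/2}+2\kappa.\tag{6}$$

For any points $y,y',y^+$, two subgradient inequalities give
$$F(y)-F(y^+)-\langle g(y^+),y-y^+\rangle\ge\langle g(y^+)-g(y'),\,y'-y\rangle .$$
Apply this with $y=y_{k-1}(\xi)$, $y'=y_{k-1}(\xi+\eta)$ and $y^+=y_k(\xi)$. The laws of $\xi$ and $\xi+\eta$ are within total variation distance $\|\eta\|/2$. Hence $\|\mathbb E_\xi g(y')-\bar g_{k-1}\|\le\|\eta\|$, and we obtain
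$$V_k\ge\langle\Delta,\bar v\rangle-\|\eta\|\,\|\bar v\|-2\|v-\bar v\|_{L^2}.\tag{7}$$

*Wide directions.* Suppose $S\ne\{0\}$ and take $\eta=\Delta_S/2$. Then $v=\bar v$, and (7) gives $V_k\ge\|\Delta_S\|^2/(4\sqrt d)$. Since $as\sqrt d\le1$,
$$6a^2\|\Delta_S\|^2\le24V_k/\ell^2\le V_k/2 .$$

*Narrow directions.* Let $H_N$ be the compression of $H$ to $N$. For $0\le j<\log_2A$, let $\Delta_j$ be the projection of $\Delta_N$ onto the eigenspaces of $H_N$ with eigenvalues in $(2^{-j-1},2^{-j}]$. Put $\alpha_j=\langle\Delta_j,H\Delta_j\rangle$ and choose
$$\eta_N=\Delta_j/8,\qquad \eta_S=-as\sqrt d\,(H\eta_N)_S .$$
By Lemma A.3, $\|\eta_S\|\le\|\eta_N\|$, so $\|\eta\|\le\|\Delta_j\|/4\le1$. The choice of $\eta_S$ makes $\bar v=asH_N\Delta_j/8$. Therefore
$$\langle\Delta,\bar v\rangle=\frac{as\,\alpha_j}8,\qquad \|\eta\|\,\|\bar v\|\le\frac{as\,2^{-j}\|\Delta_j\|^2}{32}\le\frac{as\,\alpha_j}{16}.$$
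By (6) and Young's inequality,
$$2\|v-\bar v\|_{L^2}\le\frac{3as^2}{4h}\sqrt{\alpha_j}+4\kappa\le\frac{as\,\alpha_j}{32}+9\kappa .$$
Thus (7) yields $as\,\alpha_j\le32(V_k+9\kappa)$.

There are at most $\ell$ values of $j$, and $a=s/\ell^2$. For $\ell\ge256$, it follows that
$$4a^2\sum_j\alpha_j\le\tfrac12(V_k+9\kappa).$$
The remaining eigenvalues of $H_N$ are at most $1/A$, so they contribute at most $16a^2/A$. Adding the wide and narrow bounds completes the proof. ∎

**Lemma A.6.** *There is a universal constant $C_1\ge3$ with the following property. If $\mathbb E\operatorname{gap}(u)\le2C_1/A$, then the output of stage $A$ has expected gap at most $C_1/A$. Moreover, the expected gap of a played point, summed over the rounds of the stage, is at most $CQ$.*

*Proof.* By Lemma A.2, scouting contributes at most
$$3\rho\sqrt K+2C_1K/A=(3+2C_1)Q$$
to the sum. For type 1 we have $\sqrt K=A$, so Lemma A.2 also bounds the gap of the output.

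*Types 2 and 3.* Define
$$\Phi_k=A_k\big(\mathbb E_\xi F(y_k)-F(w^\circ)\big),\qquad e_k=\hat g_k-\bar g_k .$$
Let $\tilde Z_k=\tilde Z(\phi_k)$ for $k\ge1$, and let $\tilde Z_0=0$. By (1),
$$A_ky_k-A_{k-1}y_{k-1}=a(z_k+\tilde Z_k-\tilde Z_{k-1}).$$
The definition of $V_k$ therefore gives
$$\Phi_k-\Phi_{k-1}=a\,\mathbb E_\xi\big[F(y_k)-F(w^\circ)+\langle g(y_k),\,z_k+\tilde Z_k-\tilde Z_{k-1}-y_k\rangle\big]-V_k .$$
By convexity of $F$,
$$\Phi_k-\Phi_{k-1}\le a\langle\bar g_k,z_k-w^\circ\rangle+a\|\tilde Z_k-\tilde Z_{k-1}\|_{L^2}-V_k.\tag{8}$$
The middle term is at most $a$ for $k=1$. For $k\ge2$ it is at most $as\delta_k/h$, where $\delta_k=\delta(\phi_k,\phi_{k-1})$.

Let $\Gamma(\theta)=\Psi(\theta)-\langle\theta,w^\circ\rangle+1$. Jensen's inequality gives $\Gamma\ge\Gamma_0\ge0$, and Lemmas A.2 and A.3 give $\mathbb E\Gamma(\theta_0)\le5$. Put $D_k^+=D_\Psi(\theta_k,\phi_k)$ and $D_k^-=D_\Psi(\theta_{k-1},\phi_k)$. Expanding these definitions shows that
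$$a\langle\hat g_k,z_k-w^\circ\rangle=\Gamma(\theta_{k-1})-\Gamma(\theta_k)+D_k^+-D_k^-.\tag{9}$$
By Lemma A.4(a) and the triangle inequality, $\delta_k^2\le4D_k^-+4D_{k-1}^+$. Hence, for every $k'\le3K$,
$$\sum_{k=1}^{k'}(D_k^+-D_k^-)\le2\sum_{k=1}^{k'}D_k^+-\frac14\sum_{k=2}^{k'}\delta_k^2.\tag{10}$$

For $k\ge2$, let $\Delta=\bar g_k-\bar g_{k-1}$ and write $\theta_k-\phi_k=(p+p')/2$, where
$$p=-2a\Delta_N,\qquad p'=-2a(\Delta_S+e_k-e_{k-1}).$$
The function $D_\Psi(\cdot,\phi_k)$ is convex. Lemma A.4(a), (c) and (d) therefore give
$$2D_k^+\le\langle p,H(\phi_{k-1})p\rangle+\frac{\|p\|^2\delta_k}h+\frac{\|p\|^4}{2h^2}+\frac{\|p'\|^2}2 .$$
We have $\|p\|\le4a$, $16a\le s$ and $128a^4/h^2\le\kappa$. Applying Lemma A.5,
$$2D_k^+\le V_k+\frac{as\delta_k}h+10\kappa+\frac{16a^2}A+6a^2\big(\|e_k\|^2+\|e_{k-1}\|^2\big).\tag{11}$$
Also $2D_1^+\le a^2\|\hat g_1\|^2$, and
$$\frac{2as\delta_k}h-\frac{\delta_k^2}4\le\frac{4a^2s^2}{h^2}\le\kappa .$$
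Now sum (8) and insert (9)–(11). The terms $V_k$ with $k\ge2$ cancel, and we obtain
$$\Phi_{k'}\le\Phi_0+\Gamma(\theta_0)+a+a^2\|\hat g_1\|^2+\sum_{k=1}^{k'}\Big[11\kappa+\frac{16a^2}A+12a^2\|e_k\|^2-a\langle e_k,z_k-w^\circ\rangle\Big].\tag{12}$$

By (1) and (4), the projection changes $y_k(\xi)$ with probability at most $1/A$. Hence
$$\|\mathbb E[e_k\mid\text{past}]\|\le\frac2A,\qquad \mathbb E\|e_k\|^2\le\frac{1+\sigma^2}B+\frac4{A^2}\le\frac{5Q}A .$$
Recall that $K=AQ$, $a=1/Q$ and $K\kappa\le1$. The sum in (12) therefore has expectation at most $33+48+180+6$. Also $\mathbb E\|\hat g_1\|^2\le2$. By convexity and Lemma A.2,
$$\mathbb E\Phi_0\le A\,\mathbb E\operatorname{gap}(u)+\sqrt K\,\mathbb E\operatorname{gap}(c)+1\le2C_1+4 .$$

Finally, $\operatorname{dist}(y_k,\mathcal W)\le\|\xi_S\|/(A_k\sqrt d)$ and $A_k\operatorname{gap}(w^\circ)\le5$. We conclude that
$$A_k\,\mathbb E\operatorname{gap}(\Pi y_k)\le2C_1+C_2,$$
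where $C_2$ is universal and does not depend on $C_1$. Since $A_k\ge A$ and $A_{3K}\ge4A$, both claims hold once $C_1\ge C_2/2$.

*Type 4.* Let $\Phi_k=A_k\operatorname{gap}(Y_k/A_k)$ and $e_k=\hat g_k-g(y_k)$. Smoothness, convexity and $La^2/A\le1/2$ give
$$\Phi_k\le\Phi_{k-1}+a\langle g(y_k),z_k-w^*\rangle+\tfrac14\|z_k-z_{k-1}\|^2 .$$
The projection inequality and Young's inequality give
$$a\langle\hat g_k,z_k-w^*\rangle\le\tfrac12\big(\|z_{k-1}-w^*\|^2-\|z_k-w^*\|^2-\|z_k-z_{k-1}\|^2\big),$$
$$-a\langle e_k,z_k-w^*\rangle\le-a\langle e_k,z_{k-1}-w^*\rangle+a^2\|e_k\|^2+\tfrac14\|z_k-z_{k-1}\|^2 .$$
Add these three inequalities, sum over $k$ and take expectations. This yields
$$\mathbb E\Phi_k\le2C_1+\tfrac12+3Ka^2\sigma^2/B\le2C_1+4 .$$
The played point $y_k$ is within $1/A$ of $Y_k/A_k$, and $A_{3K}=4A$. Both claims follow. ∎

*Completion of the proof.* The hypothesis of Lemma A.6 holds for $A=1$. By induction it holds in every stage, for every realization of the minibatch sizes. We now average over those sizes.

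Lorden's inequality [22] states that a sum of i.i.d. nonnegative increments $b$ exceeds a fixed level, at first passage, by at most $\mathbb Eb^2/\mathbb Eb$ in expectation. Including its last $\tau$ epochs, a round therefore contains at most $B+M$ samples in expectation. This number is independent of everything before the round.

Gaps are nonnegative, so we may charge in full every stage that starts by epoch $T$. Whether a stage does so depends only on earlier minibatch sizes. Given that it starts, Lemma A.6 bounds its expected regret by
$$CQ(B+M)\le C\big(\sigma^2A+A\,\mathbf 1\{\text{type}\ne4\}+MQ\big).\tag{13}$$
The first stage contributes at most $\min\{m,C(\sigma^2+M)\}\le C(\sigma\sqrt m+M)$ to $\mathbb ER(T)$.

Let $\nu$ be the number of samples in the first $T$ epochs, so that $\mathbb E\sqrt\nu\le\sqrt m$. Suppose that stage $A\ge2$ starts by epoch $T$. Then the previous stage has finished. We treat the three terms of (13) in turn.

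1. The previous stage used at least $\sigma^2A^2/4$ samples. The terms $\sigma^2A$ therefore sum to at most $4\sigma\sqrt\nu$.

2. The quantity $Q_4$ is nonincreasing in $A$, while $Q_1,Q_2,Q_3$ are nondecreasing. So if stage $A$ is not of type 4, neither was the previous stage, which then used at least $A^2/4$ samples. In this case $Q_4\ge2$, which also forces $A<2L$. The second terms therefore sum to at most $4\min\{\sqrt\nu,L\}$.

3. Each round lasts at least $\tau+1$ epochs, and $Q$ grows by at most a constant factor between stages. Hence $AQ\le CU$. It follows that $\ell\le C\lambda$ and that at most $C\lambda$ stages start.

By the last item, $\sum Q$ is bounded by each of the following sums over the stages that start:
$$\sum\min\{A,\,CU/A\}\le CU^{1/2},\qquad \sum Q_2\le Cd^{1/4}\lambda^6,$$
$$\sum\min\{C\lambda^2(A\omega^2)^{1/3},\,CU/A\}\le C\lambda^{3/2}\omega^{1/2}U^{1/4},$$
$$\sum\min\{A,\,1+\sqrt{2L/A}\}\le C(L^{1/3}+\lambda).$$
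Each sum of minima is bounded by splitting it at the crossing point and summing geometric series. Undoing the normalization proves (2).

For the variant stated in Sec. IV-C, suppose $b(t)\ge\hat b\ge1$. A round then lasts at most $B/\hat b+\tau+1$ epochs. By Wald's identity, we may replace $B+M$ in (13) by $(\bar b/\hat b)B+(\tau+1)\bar b$. The rest of the argument is unchanged. ∎

### B. Proof of Corollary IV.2

Let $w(t)$ be a draw from the distribution used in epoch $t$. That distribution is independent of $b(t)$, so
$$\mathbb ER(T)=\bar b\sum_{t=1}^T\mathbb E\operatorname{gap}(w(t))\ge m\,\mathbb E\operatorname{gap}(\hat w(T)).$$

For the second statement, use exactly $B$ samples per round, and stop after the first stage with $A\ge C_1JD/\varepsilon$. In normalized units, stage $A$ takes at most $4AQ$ rounds and $C(1+\sigma^2)A^2$ samples. Sum over the stages, using $Q\le\min\{Q_2,Q_3\}$. ∎

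## Appendix B. Proof of Theorem V.1

Rescale so that $J=1$ and $\mathcal W$ is the unit ball. It suffices to obtain each term of the bound from a separate instance.

*Linear instances.* Let $f(w,x)=xw_1$, where $x\sim\mathcal N(\pm\alpha,\sigma^2)$, the sign is uniformly random, and $\alpha=\min\{1,\sigma/(2\sqrt m)\}$. After $\nu$ samples, the two laws are within total variation distance $\alpha\sqrt\nu/\sigma$. Any point based on these samples therefore has average gap at least $\alpha(1-\alpha\sqrt\nu/\sigma)$.

The number of samples before an epoch is independent of that epoch's size and has mean at most $m$. The expected regret is thus at least $m\alpha/2$.

Next take $f(w,x)=\pm w_1$ with a random sign. The first $\tau+1$ epochs have no feedback, so they incur expected regret $(\tau+1)\bar b$.

*The chain instance.* Let $K$ be the largest integer such that
$$K\le U,\qquad K^2\le\frac{c_0\,d}{\ln(2dM)},\qquad 80K^{3/2}\le L,$$
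where $c_0$ is a small universal constant. If $K=0$, then $\Lambda'\le C$ and the linear instances suffice. Otherwise $\sqrt K\ge\Lambda'/C$, and we put
$$\varepsilon=K^{-1/2},\qquad \gamma=\frac1{40K},\qquad \eta=\frac\varepsilon{4K},\qquad \varrho=\frac{\gamma\varepsilon}2 .$$

Draw a uniformly random orthonormal family $v_1,\dots,v_K$. Define
$$\Omega_j(w)=\max\{\langle u,w\rangle:\ \|u\|\le1,\ |\langle u,v_i\rangle|\le2\gamma\text{ for }i\le j\},$$
$$f_j(w)=\max\Big\{\max_{i\le j}\big(\langle v_i,w\rangle-i\eta\big),\ \Omega_{j-1}(w)-2\varepsilon\Big\}.$$
We call the last entry the *wall*. Define $f_*$ like $f_K$, but with $\Omega_K$ in place of $\Omega_{K-1}$.

Let
$$F(w)=\min_{w'}\Big\{f_*(w')+\frac{\|w-w'\|^2}{2\varrho}\Big\},$$
and define $F_j$ from $f_j$ in the same way. These Moreau envelopes are convex, 1-Lipschitz and $(1/\varrho)$-smooth, and $1/\varrho=80K^{3/2}\le L$. The value and gradient of each envelope at $w$ depend only on the underlying function on the closed ball of radius $\varrho$ about $w$.

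The instance is $f(w,x)=F(w)$. Evaluating $f_*$ at the unit vector $-\varepsilon\sum_iv_i$ shows that $F(w^*)\le-\varepsilon$.

Fix $j$, and let $w^\perp$ denote the component of $w$ orthogonal to $v_1,\dots,v_{j-1}$. Call $w\in\mathcal W$ *$j$-good* if $|\langle v_i,w\rangle|\le\gamma\|w^\perp\|$ for all $i\ge j$.

**Claim.** *Within distance $\varrho$ of a $j$-good point, $f_*=f_j\ge-3\varepsilon/8$.*

To prove the claim, take such a point $w'$ and put $t=\|w'^\perp\|$. For $i\ge j$,
$$|\langle v_i,w'\rangle|\le\gamma t+2\varrho=\gamma(t+\varepsilon).\tag{14}$$

We first compare the two walls.

- Suppose $t\ge\varepsilon$. Some maximizer $u$ for $\Omega_{j-1}(w')$ has $u^\perp=\alpha'w'^\perp/t$ with $\alpha'\in[0,1]$. By (14), it also satisfies the constraints for $i\ge j$. Hence $\Omega_K(w')=\Omega_{j-1}(w')\ge t$.
- Suppose $t<\varepsilon$. Then $\Omega_K(w')\le\Omega_{j-1}(w')\le t+4\gamma\sqrt K\le1.1\varepsilon$. Both walls lie below the $j$-th linear term, which is at least $-0.3\varepsilon$.

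We next show that the linear terms with $i>j$ can be dropped.

- Suppose $t\le4\varepsilon$. By (14) and $\eta=10\gamma\varepsilon$, each such term is at most the $j$-th term. That term is at least $-5\gamma\varepsilon-\varepsilon/4\ge-3\varepsilon/8$.
- Suppose $t>4\varepsilon$. Each such term is at most $t/2$. The wall is at least $t-2\varepsilon\ge t/2>0$.

This proves the claim. Consequently, at a $j$-good point, $F$ and $F_j$ have the same value and gradient, and the gap is at least $\varepsilon/2$.

Divide the first $K(\tau+1)$ epochs into $K$ blocks of length $\tau+1$. Consider an auxiliary run in which queries in block $j$ are answered using $F_j$. Points in block $j$ depend on the hidden vectors only through $v_1,\dots,v_{j-1}$. Given these, each later $v_i$ is uniform on the unit sphere of a space of dimension at least $d/2$. By concentration on the sphere, each point of block $j$ fails to be $j$-good with probability at most $2Ke^{-d\gamma^2/4}$.

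If all points are good, induction on the blocks shows that the auxiliary run coincides with the true run. Let $\nu$ be the number of samples in the $K$ blocks. A union bound, conditional on the minibatch sizes, gives
$$\mathbb ER(T)\ge\frac\varepsilon2\Big(\mathbb E\nu-2Ke^{-d\gamma^2/4}\,\mathbb E\nu^2\Big).$$
Here $\mathbb E\nu=K(\tau+1)\bar b$ and $\mathbb E\nu^2\le KM\,\mathbb E\nu$. For $c_0$ small enough, $2K^2Me^{-d\gamma^2/4}\le1/2$. Therefore
$$\mathbb ER(T)\ge\tfrac14(\tau+1)\bar b\sqrt K .$$
This holds on average over $v_1,\dots,v_K$, and hence for some fixed choice of these vectors. ∎
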